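# Prediction error certification for PINNs: Elementary proofs, a sharper growth bound, and application to the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hillebrecht and Unger certify physics-informed neural networks (PINNs) for linear evolution equations by means of two theorems. One bounds the prediction error by the residuals, and the other recovers the constants in this bound from discretizations. We prove both at full strength. The error bound requires only the uniform boundedness principle, linearity, and the triangle inequality. For the constants, taking the limit in the discrete norms removes the factor caused by the restriction and extension operators. For the heat equation, an eigenvector identity replaces the original Trotter–Kato argument.

## 1. Introduction

A *physics-informed neural network* (PINN) [14] is trained by making the residuals of a differential equation small. To trust a particular trained network, one needs an *a posteriori* estimate that converts these residuals into a bound on the prediction error.

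Hillebrecht and Unger obtained such estimates from semigroup theory. They treated boundary residuals first through input-to-state stability [4] and then, in [5], through the lifting technique of Fattorini [3]. Their later work [6] approximates input-to-state stability gains for analytic semigroups. Other recent contributions include verified residual-based certificates [12] and two-sided bounds for ordinary differential equations [7]. For the two main theorems of [5], the original proofs are the simplest that we know of.

The setting is as follows. Let $Z\neq\{0\}$ and $U$ be Banach spaces, let $\mathbb T=[0,T]$, and let $\mathfrak A\colon D(\mathfrak A)\subseteq Z\to Z$ and $\mathfrak D\colon D(\mathfrak A)\to U$ be linear. The exact state solves the *boundary and initial value problem* (BIVP)

$$
\dot z=\mathfrak Az,\qquad \mathfrak Dz=z_{\mathrm b},\qquad z(0)=z_0. \tag{1.1}
$$

An approximation $\tilde z$ with residuals $\delta$, $\delta_{\mathrm b}$, and $\delta_0$ solves

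$$
\dot{\tilde z}=\mathfrak A\tilde z+\delta,\qquad \mathfrak D\tilde z=z_{\mathrm b}+\delta_{\mathrm b},\qquad \tilde z(0)=z_0+\delta_0. \tag{1.2}
$$

The error bound [5, Thm. 3.1] estimates $\|z(t)-\tilde z(t)\|$ by the residuals and two growth constants $M$ and $\omega$. Its companion [5, Thm. 3.4] determines such constants from convergent discretizations. This note contributes the following.

1. We prove the error bound in Theorem 3.1 without a well-posedness theorem, an auxiliary BIVP for the error, or the exponential growth theorem for semigroups. The one analytic fact that we use is also necessary; see Remark 3.2.
2. We prove the companion result in Theorem 3.4 with the constant $\lim M_n$ in place of $\mu_{\mathrm p}\mu_{\mathrm e}\lim M_n$, which appears in [5] and again in [6, Lem. 2.21].
3. In Lemma 4.1, we verify the hypotheses of Theorem 3.4 for the heat equation without the Trotter–Kato theorem or a consistency estimate. This replaces the longest proof in [5].

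The first simplification is modest. The original proof is already short, and we retain its central step of subtracting two solution formulas and taking norms. We remove prerequisites from that proof, but do not offer a conceptually different one. The second proof is about as long as the original and proves more. The third follows a different and much shorter route.

**Notation.** We write $\mathcal L(X,Y)$ for the bounded linear operators from $X$ to $Y$, and omit subscripts on norms when the space is clear. Vector-valued integrals are Bochner integrals. Functions in $W^{1,p}(\mathbb T;U)$ are identified with their continuous representatives.

## 2. Prerequisites

The assumption and definitions in this section are those of [5]. We use none of the results of that paper. We do use the *uniform boundedness principle* [1, Thm. 2.2]: a pointwise bounded family of bounded linear operators between two Banach spaces is bounded in operator norm.

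### 2.1. Mild solutions of the BIVP

**Assumption 2.1.** The restriction $\mathcal A:=\mathfrak A|_{\ker\mathfrak D}$ generates a strongly continuous semigroup $\mathcal S(t)$ on $Z$. Moreover, $\mathfrak D$ has a linear right inverse $\mathfrak D_0\colon U\to D(\mathfrak A)$ that is bounded for the graph norm, that is, $\mathfrak D_0,\mathfrak A\mathfrak D_0\in\mathcal L(U,Z)$.

**Definition 2.2** (Solution concept). For an initial value $z_0$, boundary data $z_{\mathrm b}$, and a source term $f$, set

$$
\begin{aligned}
\Phi_t(z_0,z_{\mathrm b},f):={}&\mathfrak D_0z_{\mathrm b}(t)+\mathcal S(t)\big(z_0-\mathfrak D_0z_{\mathrm b}(0)\big)\\
&+\int_0^t\mathcal S(t-s)\big(f(s)-\mathfrak D_0\dot z_{\mathrm b}(s)+\mathfrak A\mathfrak D_0z_{\mathrm b}(s)\big)\,\mathrm ds.
\end{aligned}\tag{2.1}
$$

The *mild solution* for these data is the map $t\mapsto\Phi_t(z_0,z_{\mathrm b},f)$ on $\mathbb T$.

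This is [5, Def. 2.4]. The formula comes from Fattorini's lifting [3]; see also [2, Ch. 10] and [15, Sec. 2]. Since the definition is explicit, the mild solution is unique, and it exists whenever the integral does.

### 2.2. Approximation sequences for semigroups

**Definition 2.3** (Approximation sequence). Let $Z_n$ be Banach spaces, and let $\mathcal P_n\in\mathcal L(Z,Z_n)$ and $\mathcal E_n\in\mathcal L(Z_n,Z)$ satisfy $\mathcal P_n\mathcal E_n=\mathcal I$. The triples $(Z_n,\mathcal P_n,\mathcal E_n)_{n\in\mathbb N}$ form an *approximation sequence* for $Z$ if

1. $\|\mathcal P_nz\|_{Z_n}\to\|z\|_Z$ for each $z\in Z$, and
2. $\|\mathcal P_n\|\le\mu_{\mathrm p}$ and $\|\mathcal E_n\|\le\mu_{\mathrm e}$ with constants independent of $n$.

Semigroups $\mathcal S_n(t)$ on $Z_n$ *converge* to $\mathcal S(t)$ if, for all $t\ge0$, $z\in Z$, and $z_n\in Z_n$,

$$
\|z_n-\mathcal P_nz\|_{Z_n}\to0\quad\Longrightarrow\quad\mathcal E_n\mathcal S_n(t)z_n\to\mathcal S(t)z\ \text{ in }Z. \tag{2.2}
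$$

## 3. Error estimation and approximation of growth bounds and operator norms

We begin with the error bound [5, Thm. 3.1]. The boundary data take values in $U$, so we read the space $W^{1,p}(\mathbb T;Z)$ printed there as $W^{1,p}(\mathbb T;U)$.

**Theorem 3.1.** *Under Assumption 2.1, there exist $M\ge1$ and $\omega\in\mathbb R$ with*

$$
\|\mathcal S(t)\|\le M\mathrm e^{\omega t}\qquad\text{for }t\in\mathbb T. \tag{3.1}
$$

*Fix any such pair. Let $1\le p\le\infty$, $z_0,\delta_0\in Z$, $z_{\mathrm b},\delta_{\mathrm b}\in W^{1,p}(\mathbb T;U)$, and $\delta\in L^p(\mathbb T;Z)$. Then the mild solutions $z$ of (1.1) and $\tilde z$ of (1.2) exist, and for all $t\in\mathbb T$,*

$$
\begin{aligned}
\|z(t)-\tilde z(t)\|\le{}&\|\mathfrak D_0\|\,\|\delta_{\mathrm b}(t)\|+M\mathrm e^{\omega t}\|\delta_0-\mathfrak D_0\delta_{\mathrm b}(0)\|\\
&+\int_0^tM\mathrm e^{\omega(t-s)}\Big(\|\delta(s)\|+\|\mathfrak D_0\|\,\|\dot\delta_{\mathrm b}(s)\|+\|\mathfrak A\mathfrak D_0\|\,\|\delta_{\mathrm b}(s)\|\Big)\mathrm ds.
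\end{aligned}\tag{3.2}
$$

*Proof.* Every orbit of $\mathcal S$ is continuous and hence bounded on $\mathbb T$, so the uniform boundedness principle gives (3.1) with $\omega=0$. For the data at hand, the integrand in (2.1) is $\mathcal S(t-s)g(s)$ with $g\in L^1(\mathbb T;Z)$. It is measurable, as one sees by approximating $g$ with simple functions, and integrable by (3.1). Since $\Phi_t$ is linear,

$$
\tilde z(t)-z(t)=\Phi_t(\delta_0,\delta_{\mathrm b},\delta).
$$

Estimating each term of (2.1) by its norm and using (3.1) gives (3.2). ∎

**Remark 3.2.** For $\delta=0$ and $\delta_{\mathrm b}=0$, inequality (3.2) reads $\|\mathcal S(t)\delta_0\|\le M\mathrm e^{\omega t}\|\delta_0\|$. Thus (3.2) holds for all data if and only if (3.1) holds. Every proof of the error bound therefore establishes (3.1), and Theorem 3.1 covers every admissible pair $(M,\omega)$, including those with $\omega<0$.

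If constants independent of $T$ are wanted, the usual argument supplies them. With $K:=\sup_{0\le t\le1}\|\mathcal S(t)\|\ge1$, the semigroup law gives $\|\mathcal S(t)\|\le K^{\lfloor t\rfloor+1}\le K\mathrm e^{t\log K}$ for all $t\ge0$.

**Remark 3.3.** The original proof starts from the well-posedness result [5, Prop. 2.5]. That result is stated under the compatibility condition $z_0-\mathfrak D_0z_{\mathrm b}(0)\in D(\mathcal A)$, which [5, Thm. 3.1] does not assume. The argument above needs no such condition.

We next recover the constants from discretizations.

**Theorem 3.4.** *Let $(Z_n,\mathcal P_n,\mathcal E_n)_{n\in\mathbb N}$ be an approximation sequence for $Z$, and let semigroups $\mathcal S_n(t)$ on $Z_n$ converge to a semigroup $\mathcal S(t)$ on $Z$. Then*

$$
\|\mathcal S(t)\|\le\liminf_{n\to\infty}\|\mathcal S_n(t)\|\qquad\text{for }t\ge0.
$$

*In particular, if $\|\mathcal S_n(t)\|\le M_n\mathrm e^{\omega_nt}$ for Cauchy sequences $(M_n)$ and $(\omega_n)$ with limits $\tilde M$ and $\omega^\star$, then $\|\mathcal S(t)\|\le\tilde M\mathrm e^{\omega^\star t}$.*

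*Proof.* For $v_n\in Z_n$ and $v\in Z$, we have $v_n-\mathcal P_nv=\mathcal P_n(\mathcal E_nv_n-v)$. Since $\|\mathcal P_n\|\le\mu_{\mathrm p}$ and $\|\mathcal P_nv\|\to\|v\|$, it follows that

$$
\mathcal E_nv_n\to v\quad\Longrightarrow\quad\|v_n\|_{Z_n}\to\|v\|_Z. \tag{3.3}
$$

Let $\|z\|=1$. By (2.2), we may apply (3.3) to $v_n=\mathcal S_n(t)\mathcal P_nz$. As $\|\mathcal P_nz\|\to1$, we obtain

$$
\|\mathcal S(t)z\|=\lim_{n\to\infty}\|\mathcal S_n(t)\mathcal P_nz\|\le\liminf_{n\to\infty}\|\mathcal S_n(t)\|.\qquad∎
$$

The identity $\mathcal P_n\mathcal E_n=\mathcal I$ forces $\mu_{\mathrm p}\mu_{\mathrm e}\ge1$. Hence Theorem 3.4 implies the bound $\mu_{\mathrm p}\mu_{\mathrm e}\tilde M\mathrm e^{\omega^\star t}$ of [5, Thm. 3.4].

The ingredients are classical. Convergence of norms as in (3.3) is basic to the discrete convergence theory of Stummel [16] and Vainikko [17]. The last step is the lower semicontinuity of the operator norm; see, e.g., [10, Lem. 4.8]. The proof in [5] applies this semicontinuity to $\mathcal E_n\mathcal S_n(t)\mathcal P_n$ and bounds the three factors separately, which introduces $\mu_{\mathrm p}\mu_{\mathrm e}$.

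**Remark 3.5.** The removed factor can be arbitrarily large. Take $Z_n=Z=\ell^2$ and $\mathcal S_n(t)=\mathcal S(t)=\mathcal I$. Let $\mathcal P_n$ multiply the $n$th coordinate by a fixed $c>1$, and put $\mathcal E_n=\mathcal P_n^{-1}$. All hypotheses hold with $M_n=1$ and $\omega_n=0$, while $\mu_{\mathrm p}\mu_{\mathrm e}\ge c$.

The two operator norms in (3.2) can be treated in the same way. Suppose that $\mathcal B_n\in\mathcal L(U,Z_n)$ and $\mathcal E_n\mathcal B_nu\to\mathcal Bu$ for all $u\in U$. Then (3.3) gives $\|\mathcal Bu\|=\lim_n\|\mathcal B_nu\|$, and so

$$
\|\mathcal B\|\le\liminf_{n\to\infty}\|\mathcal B_n\|.
$$

This applies to $\mathcal B=\mathfrak D_0$ and $\mathcal B=\mathfrak A\mathfrak D_0$ whenever their discretizations converge in the stated sense.

## 4. Example: the one-dimensional heat equation

As in [5, Sec. 4.1], let $Z=L^2(0,1)$ and $\mathfrak A=\alpha\partial_x^2$ on $H^2(0,1)$, where $\alpha>0$. We give $U=\mathbb R^2$ the Euclidean norm and set

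$$
\mathfrak Dz=(z(0),z(1)),\qquad \big(\mathfrak D_0(a,b)\big)(x)=(1-x)a+xb.
$$

The functions $\varphi_j(x)=\sqrt2\sin(j\pi x)$, $j\ge1$, form an orthonormal basis of $Z$, and $\mathcal A$ generates the Dirichlet heat semigroup

$$
\mathcal S(t)\varphi_j=\mathrm e^{-\alpha j^2\pi^2t}\varphi_j. \tag{4.1}
$$

Since $\mathfrak D_0$ is bounded and $\mathfrak A\mathfrak D_0=0$, Assumption 2.1 holds.

For the discretization, put $h=1/(n+1)$, $x_k=kh$, and $I_k=[x_k-h/2,x_k+h/2)$. Equip $Z_n=\mathbb R^n$ with the inner product $h\sum_{k=1}^nu_kv_k$. With the convention $v_0=v_{n+1}=0$, define

$$
(\mathcal P_nz)_k=\frac1h\int_{I_k}z\,\mathrm dx,\qquad
\mathcal E_nv=\sum_{k=1}^nv_k\chi_{I_k},\qquad
(\mathcal A_nv)_k=\alpha\,\frac{v_{k-1}-2v_k+v_{k+1}}{h^2}.
$$

The next statement is [5, Lem. 4.1], where convergence is derived from the Trotter–Kato theorem in the form of [8]. We use instead the familiar sine eigenvectors of $\mathcal A_n$; cf. [9, Sec. 2.10]. Checking convergence mode by mode and extending it by stability is the classical Fourier argument for difference schemes [11].

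**Lemma 4.1.** *Let $\mathcal S_n(t)=\mathrm e^{t\mathcal A_n}$. Then*

1. *$(Z_n,\mathcal P_n,\mathcal E_n)_{n\in\mathbb N}$ is an approximation sequence with $\mu_{\mathrm p}=\mu_{\mathrm e}=1$,*
2. *$\|\mathcal S_n(t)\|=\mathrm e^{\omega_nt}$, where $-\alpha\pi^2\le\omega_n<0$ and $\omega_n\to-\alpha\pi^2$, and*
3. *$\mathcal S_n(t)$ converges to $\mathcal S(t)$.*

*Proof.* (1) The map $\mathcal E_n$ is an isometry with adjoint $\mathcal P_n$. Hence $\mathcal P_n\mathcal E_n=\mathcal I$, and both maps have norm one. For $z\in C([0,1])$, the functions $\mathcal E_n\mathcal P_nz$ are uniformly bounded and converge to $z$ pointwise on $(0,1)$, hence in $Z$. By density, $\mathcal E_n\mathcal P_nz\to z$ for every $z\in Z$. In particular, $\|\mathcal P_nz\|=\|\mathcal E_n\mathcal P_nz\|\to\|z\|$.

(2) Integration gives

$$
(\mathcal P_n\varphi_j)_k=\frac{\sin(j\pi h/2)}{j\pi h/2}\,\varphi_j(x_k).
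$$

Since $\varphi_j(x-h)+\varphi_j(x+h)=2\cos(j\pi h)\varphi_j(x)$ and $\varphi_j(0)=\varphi_j(1)=0$, we have for all $j\ge1$

$$
\mathcal A_n\mathcal P_n\varphi_j=\lambda_{n,j}\mathcal P_n\varphi_j,\qquad
\lambda_{n,j}:=-\frac{4\alpha}{h^2}\sin^2\frac{j\pi h}{2}\ \xrightarrow{n\to\infty}\ -\alpha j^2\pi^2. \tag{4.2}
$$

For $j=1,\dots,n$, these vectors are nonzero and the $\lambda_{n,j}$ strictly decrease in $j$. They therefore exhaust the spectrum of the symmetric matrix $\mathcal A_n$. The claim follows with $\omega_n=\lambda_{n,1}$, using $0<\sin y\le y$ for $0<y\le\pi/2$.

(3) By (4.1), (4.2), and the proof of (1),

$$
\mathcal E_n\mathcal S_n(t)\mathcal P_n\varphi_j=\mathrm e^{\lambda_{n,j}t}\,\mathcal E_n\mathcal P_n\varphi_j\to\mathcal S(t)\varphi_j.
$$

The operators $\mathcal E_n\mathcal S_n(t)\mathcal P_n$ are contractions, so this convergence extends from the span of the $\varphi_j$ to every $z\in Z$. Replacing $\mathcal P_nz$ by $z_n$ changes $\mathcal E_n\mathcal S_n(t)\mathcal P_nz$ by at most $\|z_n-\mathcal P_nz\|$ in norm. This proves (2.2). ∎

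The certificate for the heat equation now takes an explicit form.

**Corollary 4.2.** *In the setting of this section, and for data as in Theorem 3.1,*

$$
\begin{aligned}
\|z(t)-\tilde z(t)\|\le{}&\tfrac1{\sqrt2}\|\delta_{\mathrm b}(t)\|+\mathrm e^{-\alpha\pi^2t}\|\delta_0-\mathfrak D_0\delta_{\mathrm b}(0)\|\\
&+\int_0^t\mathrm e^{-\alpha\pi^2(t-s)}\Big(\tfrac1{\sqrt2}\|\dot\delta_{\mathrm b}(s)\|+\|\delta(s)\|\Big)\mathrm ds.
\end{aligned}
$$

*Proof.* Lemma 4.1 and Theorem 3.4 give (3.1) with $M=1$ and $\omega=-\alpha\pi^2$, as does (4.1) directly. Moreover, $\mathfrak A\mathfrak D_0=0$ and

$$
\|\mathfrak D_0(a,b)\|^2=\tfrac13(a^2+ab+b^2)\le\tfrac12(a^2+b^2).
$$

Now apply Theorem 3.1. ∎

**Remark 4.3.** In [5, Cor. 4.2], the constant $2/3$ appears in place of $1/\sqrt2$. That value is valid if $\mathbb R^2$ carries the $1$-norm, for which $\|\mathfrak D_0\|=1/\sqrt3$. It is too small for the Euclidean norm. Indeed, for $z\equiv0$ and $\tilde z\equiv1$, we have $\delta_0=1$, $\delta_{\mathrm b}=(1,1)$, and $\delta=0$. Both sides of Corollary 4.2 then equal $1$, whereas the constant $2/3$ would give the bound $2\sqrt2/3<1$.

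## 5. Discussion

With the solution concept of [5], the error bound is equivalent to the bound (3.1) on the semigroup, and passing from (3.1) to (3.2) takes only linearity and the triangle inequality. The constants can be inherited from convergent discretizations with no loss from the restriction and extension operators.

In applications, the substantial task is to verify the convergence hypothesis (2.2). The argument in Lemma 4.1 depends on explicit eigenfunctions. On general domains, such as that of the Stokes example in [5], results of Trotter–Kato type [8], [13, Ch. 3] remain the natural tool, and we have not verified (2.2) for that example.
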